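# Sample Complexity of Data-driven Output Synchronization of Stable Heterogeneous Agents Under Polytopic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much data is needed to synchronize unknown heterogeneous followers with a known harmonic leader to within a constant multiple of the noise level. The data come from a bounded-input experiment with worst-case polytopic noise, and outputs are not measured afterwards. The followers are stable with a known decay bound, and the noise is at most a small fixed fraction of the steady-state output they can produce in every direction. Consider a normalized class of box-constrained followers with $p$ inputs and $q\le p$ outputs, with the leader dynamics and noise level fixed. We prove that the logarithm of the required data length is $\Theta(p)$ if the experiment is preplanned or revised a bounded number of times, and $\Theta(p-q+\ln p)$ if it is sequential. For square followers, sequential design thus reduces the data length from exponential to polynomial. The sequential upper bound holds for arbitrary symmetric polytopes. It rests on a Borsuk–Ulam argument showing that a model needs to be validated only on the solution space of its own regulator equations.

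## I. Introduction

Output synchronization of heterogeneous multi-agent systems (MASs) is governed by the output regulator equations of the followers [2]. When the models are unknown, these equations can be solved from data whose disturbances are known [3]. Li, Liu, Sun, Wang, Xie, and Chen [1] considered unknown noise confined to polytopes. They solved the equations approximately from offline data satisfying a rank condition, and bounded the tracking error by a set that grows with the noise.

If the outputs remain available online, an internal model can remove this error [4]. The protocol of [1], however, uses only states, as is necessary when outputs can be measured only during calibration. Its accuracy then depends on the experiment. How small can the error be made, and how long must the experiment run?

Existing results on experiment design do not settle this question. For exact data, preplanned inputs suffice [5], and sequential design saves a polynomial factor [6]. Recent work on bounded disturbances targets parameter accuracy, excitation, or stabilization [7]–[9]. Worst-case identification of an impulse response to noise-level accuracy in $\ell_1$ takes exponentially many samples [10], [11]. For linear estimation problems on symmetric convex classes, sequential design improves the worst-case error by at most a factor of two [12]. Similar exponential barriers hold for misspecified linear bandits [13], [14].

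These facts suggest that noise-level synchronization is exponentially expensive. We show that this is true for preplanned experiments, whereas sequential experiments pay exponentially only for redundant actuators. For stable followers with known decay and noise bounds, the contributions are as follows.

- **c1)** We give a sequential experiment for arbitrary symmetric polytopes. It attains noise-level accuracy under a signal-to-noise condition that does not depend on the follower's dimensions. For square followers its length is polynomial, and for several standard leaders its leading error constant is optimal.
- **c2)** On a box-constrained class, we determine the minimax error of preplanned experiments up to constants, for all lengths above a polynomial threshold. For fixed small noise, we prove the laws $\Theta(p)$ and $\Theta(p-q+\ln p)$ for the logarithm of the required length.
- **c3)** We show that, at sufficiently small noise, an exponential gap also occurs for single-channel followers tracking a leader of long period.

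Repeated trials come from iterative learning control [15], and discarding falsified models is familiar in adaptive control; see, e.g., [16]. We also use center-of-gravity cuts [17] and Barvinok's approximation of convex bodies [18]. The main new step is Lemma 5.

*Notation.* For an origin-symmetric polytope $\mathcal P$ with nonempty interior, $|\cdot|_{\mathcal P}$ is the norm with unit ball $\mathcal P$. The maximum norm and its induced norm are written $|\cdot|_\infty$, and $\mathbf e$ is the first unit vector. A finite subset $\mathcal S$ of the unit ball of a normed space is *$\chi$-norming* if that ball lies in $\chi\operatorname{conv}(\pm\mathcal S)$.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The leader is node $0$ and the followers are nodes $1,\dots,N$. Let $a_{ij}>0$ if follower $i$ receives information from node $j$, and $a_{ij}=0$ otherwise. Put $d_i=\sum_{j=0}^N a_{ij}$.

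**Assumption 1 (Topology).** Every follower is reachable from node $0$.

### B. Output Synchronization of Discrete-time MASs

The followers and the leader obey
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\tag{1}$$
$$x_0(t+1)=Sx_0(t),\qquad y_0(t)=Hx_0(t),\tag{2}$$
where $u_i\in\mathbb R^{p_i}$, $y_i\in\mathbb R^q$, $x_0\in\mathbb R^{n_0}$, and $(A_i,B_i,C_i)$ is unknown.

**Assumption 2 (Harmonic leader).** The matrices $S$ and $H\ne0$ are known. The eigenvalues $\zeta_1,\dots,\zeta_{n_0}$ of $S$ are distinct and have modulus one. A nominal state $\bar x$ is given such that $\bar x,S\bar x,\dots,S^{n_0-1}\bar x$ is a basis.

Other leader states are measured by
$$|x|_0=\inf\Big\{\sum_j|\xi_j|:\ x=\sum_j\xi_jS^j\bar x\Big\},$$
where the sums are finite. In particular, $|\bar x|_0\le1$.

**Assumption 3 (Stable followers).** Each $A_i$ is Schur stable.

If a stabilizing gain $K_i$ is available, then $A_i$ stands for $A_i+B_iK_i$ and $u_i$ for the added input. With observer gain $S$ and $\eta_0=x_0$, the protocol of [1] takes the form
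$$u_i(t)=\Gamma_i\eta_i(t),\qquad \eta_i(t+1)=\frac{S}{1+d_i}\Big(\eta_i(t)+\sum_{j=0}^Na_{ij}\eta_j(t)\Big).\tag{3}$$
Each follower is designed separately, so we drop the index $i$.

Let $\mathcal E$ be the $n_0$-dimensional space of real-valued combinations of the sequences $\zeta_j^t$, $t\in\mathbb Z$. Put $\mathcal X=\mathcal E^p$ and $\mathcal Y=\mathcal E^q$. These signals are almost periodic, so the supremum of their norm equals its limit superior. Define the steady-state operator $G:\mathcal X\to\mathcal Y$ and the reference $r\in\mathcal Y$ by
$$(Gf)(t)=\sum_{j\ge0}CA^jBf(t-1-j),\qquad r(t)=HS^t\bar x.$$
Every $f\in\mathcal X$ has a unique representation $f(t)=\Gamma S^t\bar x$. Then $(Gf)(t)=C\Pi S^t\bar x$, where $\Pi S=A\Pi+B\Gamma$. Hence the output regulator equations are equivalent to $Gf=r$.

### C. Collecting Noisy Data

Data are collected from
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad x(0)=0.$$
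The noises are arbitrary sequences in polytopes $\mathcal P_w$ and $\mathcal P_v$. The input is confined to an origin-symmetric polytope $\mathcal U$ with nonempty interior.

**Assumption 4 (Known bounds).** An origin-symmetric polytope $\mathcal V$ with nonempty interior and constants $R\ge1$, $\mu\in(0,1)$ are known such that, for all $t\ge0$,
$$\mathcal P_v+\sum_{0\le j<t}CA^j\mathcal P_w\subseteq\mathcal V,\qquad \sum_{j\ge t}|CA^jB|_{\mathcal U\to\mathcal V}\le R\mu^t.$$

An *experiment of length $\rho$* is a deterministic rule that selects at most $\rho$ inputs from the states and outputs measured so far. The measurements form its *record*. A follower *explains* a record if it produces that record under some admissible noise.

An experiment has *$k$ batches* if time is divided into at most $k$ consecutive intervals, and neither the length nor the inputs of an interval depend on outputs measured after its first instant. Dependence on states is allowed. An experiment with one batch is *preplanned*, and an unrestricted one is *sequential*. Random open-loop inputs, as used in [1], are preplanned once drawn.

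Give $\mathcal X$ and $\mathcal Y$ the norms $\|f\|=\sup_t|f(t)|_{\mathcal U}$ and $\|g\|=\sup_t|g(t)|_{\mathcal V}$, so that $\|G\|\le R$. Define
$$\omega(g)=\inf\{\|f\|:Gf=g\},\qquad \alpha=\sup_{\|g\|\le1}\omega(g).$$
Thus $\omega(r)$ is the fraction of the input range needed to follow the leader, and $\alpha$ is the fraction needed to reproduce any harmonic signal of noise size.

The ratio $\alpha$ is finite exactly when $G$ is onto, that is, when $C(\zeta_jI-A)^{-1}B$ has full row rank for every $j$. This is the usual nonresonance condition. It requires $q\le p$ and makes $\omega$ a norm.

### D. Problem Statement

An *admissible protocol* is any deterministic causal rule that uses the records and the states of all agents, but no online follower outputs. As in [1], the online dynamics (1) are noise-free.

**Problem 1 (Sample complexity).** Find how long an experiment must be for an admissible protocol to guarantee an asymptotic tracking error of the order of the noise.

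Our upper bounds use only (3), while our lower bounds cover all admissible protocols.

## III. Sample Complexity of Distributed Data-driven Output Synchronization

Assumptions 1–4 are in force throughout this section.

### A. Data-based Representation of the Steady-state Operator

We first reduce synchronization to the equation $Gf=r$.

**Lemma 1 (Steady-state error).** If $f(t)=\Gamma S^t\bar x$, then (3) gives, for all initial states,
$$\limsup_{t\to\infty}|y(t)-y_0(t)|_{\mathcal V}\le\|Gf-r\|\,|x_0(0)|_0.$$

*Proof.* The stacked errors $\eta_i-x_0$ evolve under $P\otimes S$, where $P$ is nonnegative with row sums $1-a_{i0}/(1+d_i)$. By Assumption 1, $P$ has spectral radius below one, so these errors vanish. Since $A$ is Schur stable, $x-\Pi x_0\to0$. If $x_0(0)=\sum_j\xi_jS^j\bar x$, the tracking error therefore approaches $\sum_j\xi_j(Gf-r)(t+j)$. ∎

To fit a harmonic signal to $T_f$ samples, put $\zeta(t)=(\zeta_1^t,\dots,\zeta_{n_0}^t)^\top$ and
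$$\Lambda=\frac1{T_f}\sum_{j=0}^{T_f-1}\zeta(j)\zeta(j)^*,\qquad \varphi(t,j)=\frac{\zeta(j)^*\Lambda^{-1}\zeta(t)}{T_f},\qquad \kappa=\sup_t\sum_{j=0}^{T_f-1}|\varphi(t,j)|.$$
Since $\Lambda\to I$ as $T_f\to\infty$, we can fix $T_f$, depending only on $S$, with $\Lambda\succeq I/2$. The kernel is real because conjugation permutes the entries of $\zeta(t)$. It reproduces $\mathcal E$ because $\sum_j\varphi(t,j)\zeta(j)=\zeta(t)$, so $\kappa\ge1$. The Cauchy–Schwarz inequality gives $\kappa\le\sqrt{2n_0}$.

If $S^{T_f}=I$, then $\varphi(t,j)=\operatorname{tr}(S^{t-j})/T_f$. Hence $\kappa=1$ for constant leaders, for cyclic shifts, and for the quarter-turn leader in the example of [1].

Fix $\delta\in(0,1]$ and set
$$\gamma=\kappa(1+\delta),\qquad T_s=\Big\lceil\frac{\ln(2R/\delta)}{1-\mu}\Big\rceil,\qquad \tau=T_s+T_f.$$

**Lemma 2 (One trial).** Let $f\in\mathcal X$ with $\|f\|\le1$. At any stage of an experiment, $\tau$ further samples yield $g\in\mathcal Y$ with $\|g-Gf\|\le\gamma$.

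*Proof.* Shift the time origin and apply $u(t)=f(t)$ for $-T_s\le t<T_f$. All earlier inputs lie in $\mathcal U$. For $0\le j<T_f$, Assumption 4 gives
$$|y(j)-(Gf)(j)|_{\mathcal V}\le1+2R\mu^{T_s}\le1+\delta.$$
Take $g(t)=\sum_j\varphi(t,j)y(j)$. ∎

We call $(f,g)$ a *trial*. The trials performed so far define the convex set
$$\Omega=\{G':\mathcal X\to\mathcal Y\text{ linear}:\ \|G'\|\le R+\gamma,\ \|G'f-g\|\le2\gamma\text{ for all trials }(f,g)\}.$$
It is a polytope when the leader is periodic.

**Lemma 3 (Number of refutations).** If new trials repeatedly remove the current centroid from $\Omega$, this happens at most $3pqn_0^2\ln(R+1)$ times.

*Proof.* The set $\Omega$ lies in a space of dimension $pqn_0^2$. It starts as an operator-norm ball of radius $R+\gamma$ and always contains the ball of radius $\gamma\ge1$ around $G$. Its volume can therefore shrink by at most the factor $(R+1)^{pqn_0^2}$.

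By Grünbaum's inequality [17], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The same bound holds for any convex subset omitting the centroid. Finally, $-\ln(1-1/e)>1/3$. ∎

### B. Solution to Output Regulator Equations with Noisy Data

A model can be validated on a subspace by testing a norming set. The following estimate uses the argument of Barvinok [18].

**Lemma 4 (Norming sets).** For $\chi\ge3$, every $m$-dimensional normed space has a $\chi$-norming set with at most $m^2\chi^{22m/\chi^2}$ elements.

*Proof.* Put $\xi=2em/\chi^2$, $h=\lceil\xi\rceil$, and $D=\binom{m+h-1}{h}$. Homogeneous polynomials of degree $h$ form a $D$-dimensional space of functions on the unit ball. The Kiefer–Wolfowitz theorem [19], with Carathéodory's theorem, gives a probability measure $\pi$ on a set $\mathcal S$ of at most $D^2$ points of the ball such that each such polynomial $Q$ satisfies
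$$\sup_{\|f\|\le1}Q(f)^2\le D\int Q^2\,d\pi.$$
Take $Q=\psi^h$ for linear functionals $\psi$. By separation, $\mathcal S$ is $D^{1/(2h)}$-norming. Moreover,
$$D^{1/h}\le e(1+m/h)\le e+\chi^2/2\le\chi^2.$$
To bound the cardinality, note that $j\mapsto(e(1+m/j))^j$ is increasing and $h-1<\xi$. Thus
$$D\le m\binom{m+h-1}{h-1}\le m\big(e(1+m/\xi)\big)^\xi\le m\chi^{2\xi}.$$
Squaring and using $8e<22$ completes the proof. ∎

A model may agree with every trial and still overlook the inputs that generate $r$ efficiently. Excluding this by testing all of $\mathcal X$ would cost exponentially many trials in $pn_0$. The next lemma shows that it suffices to test a subspace of dimension
$$m=(p-q)n_0+1.$$
Given a linear map $\hat G:\mathcal X\to\mathcal Y$ and a target $z\ne0$, the condition $\hat Gf\in\mathbb Rz$ imposes $qn_0-1$ linear equations. It therefore holds on some $m$-dimensional subspace $F$, where $\hat Gf=\ell(f)z$ for a linear functional $\ell$.

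**Lemma 5 (Validation on the solution space).** Suppose $\alpha<\infty$ and $\|(G-\hat G)f\|\le\theta\|f\|$ for all $f\in F$. Then
$$\max_{f\in F,\ \|f\|\le1}\ell(f)\ge\frac{1-\theta\alpha}{\omega(z)}.$$

*Proof.* We use the Krein–Krasnosel'skii–Milman lemma, a consequence of the Borsuk–Ulam theorem [20, Lemma IV.2.3]. It states that if $F,F'$ are finite-dimensional subspaces of a normed space and $\dim F>\dim F'$, then some $f_*\in F$ satisfies $\|f_*\|=\operatorname{dist}(f_*,F')=1$.

Since $G$ is onto, $\dim\ker G=m-1$. Apply the lemma with $F'=\ker G$. As $\operatorname{dist}(f,\ker G)=\omega(Gf)$, we obtain
$$1=\omega(Gf_*)\le\omega(\hat Gf_*)+\omega\big((G-\hat G)f_*\big)\le|\ell(f_*)|\,\omega(z)+\theta\alpha.$$
One of $\pm f_*$ proves the claim. ∎

### C. Controller Design and Output Synchronization Analysis

Choose $\chi\ge3$ and put $M=m^2\chi^{22m/\chi^2}$. If $p=q$, then $m=1$ and one may instead take $\chi=M=1$.

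**Algorithm 1 (Sequential data-driven output synchronization).**

1. Set $z_1=r$.
2. For $j=1,2$, repeat the following round until it is accepted.
   - Let $\hat G_j$ be the centroid of $\Omega$. Choose an $m$-dimensional subspace $F$ on which $\hat G_jf=\ell(f)z_j$.
   - Choose $f_j$ maximizing $\ell$ on the unit ball of $F$, and a $\chi$-norming set $\mathcal S$ of $F$ with at most $M$ elements.
   - Run a trial for each $f\in\mathcal S\cup\{f_j\}$ and update $\Omega$. Let $g_j$ be the response to $f_j$.
   - Accept if all these trials satisfy $\|\hat G_jf-g\|\le2\gamma$. On acceptance, put $\lambda_j=1/\ell(f_j)$.

   After stage $1$, set $z_2=r-\lambda_1g_1$. If $z_2=0$, skip stage $2$ and set $\lambda_2=0$, $f_2=0$.
3. Define $\Gamma$ by $\Gamma S^t\bar x=\lambda_1f_1(t)+\lambda_2f_2(t)$, and run (3).

**Theorem 1.** Under Assumptions 1–4, suppose a follower satisfies $9\chi\gamma\alpha<1$. For every admissible noise sequence, Algorithm 1 is well defined and uses at most
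$$\tau(M+1)\big(3pqn_0^2\ln(R+1)+2\big)\tag{4}$$
samples. For all initial states, that follower satisfies
$$\limsup_{t\to\infty}|y(t)-y_0(t)|_{\mathcal V}\le\frac{\gamma\,\omega(r)}{1-9\chi\gamma\alpha}\,|x_0(0)|_0.\tag{5}$$

*Proof.* Each rejected round removes the centroid from $\Omega$, and at most two rounds are accepted. Lemmas 2 and 3 give (4).

In an accepted round, $\|(G-\hat G_j)f\|\le3\gamma$ for every tested $f$. Hence Lemma 5 applies with $\theta=3\chi\gamma$. Put $\nu=1-3\chi\gamma\alpha$. Then $\ell(f_j)>0$, and
$$\lambda_j\hat G_jf_j=z_j,\qquad \lambda_j\le\omega(z_j)/\nu.$$
Since $z_2=\lambda_1(\hat G_1f_1-g_1)$, we have $\|z_2\|\le2\gamma\lambda_1$. It follows that $\lambda_2\le2\gamma\alpha\lambda_1/\nu$.

For $f=\lambda_1f_1+\lambda_2f_2$,
$$Gf-r=\lambda_1(Gf_1-g_1)+\lambda_2(G-\hat G_2)f_2,$$
with the last term absent if stage $2$ is skipped. Therefore
$$\|Gf-r\|\le\gamma(\lambda_1+3\lambda_2)\le\frac{\gamma\omega(r)}{\nu}\Big(1+\frac{6\gamma\alpha}{\nu}\Big)\le\frac{\gamma\omega(r)}{\nu-6\gamma\alpha}.\tag{6}$$
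Now use $\chi\ge1$ and Lemma 1. ∎

**Corollary 1 (Square followers).** If $p=q$ and $9\gamma\alpha<1$, then $O(\tau p^2n_0^2\ln(R+1))$ samples give (5) with $\chi=1$.

*Remark 1 (Certificate).* The algorithm does not need $\alpha$, $\omega(r)$, or the state dimension. The first bound in (6) is computed from the record. It holds for every follower that explains the record and satisfies Assumptions 3 and 4.

To assess the constant in (5), consider *delay followers*, which have $A=0$ and $B=I$. Their states reveal nothing about $C$. If two of them explain the same record, an admissible protocol drives both along the same state trajectory from a common initial state.

**Proposition 1 (Noise floor).** Let $\mathcal P_w=\{0\}$ and $\mathcal P_v=\mathcal V$. Take the noise-free record of any experiment on a delay follower with $C$ invertible and $|C|_{\mathcal U\to\mathcal V}\le R-1$. For $x_0(0)=\bar x$, no admissible protocol guarantees an asymptotic error in $|\cdot|_{\mathcal V}$ below $\omega(r)/(1+\alpha)$ for all followers that satisfy Assumptions 3 and 4 and explain this record.

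*Proof.* Every delay follower $C+E$ with $|E|_{\mathcal U\to\mathcal V}\le1$ qualifies. Suppose the protocol guarantees error $\Delta$.

Take $E=\pm v\psi^\top$, where $|v|_{\mathcal V}=1$ and $\psi$ ranges over the finitely many vertices of the polar of $\mathcal U$. Subtracting the two errors gives $\limsup|x(t)|_{\mathcal U}\le\Delta$.

Since $\alpha=|C^{-1}|_{\mathcal V\to\mathcal U}$, the choice $E=0$ gives $\limsup|x(t)-C^{-1}r(t)|_{\mathcal U}\le\alpha\Delta$. Thus $\omega(r)=\limsup|C^{-1}r(t)|_{\mathcal U}\le(1+\alpha)\Delta$. ∎

For these followers and $\kappa=1$, Corollary 1 is within a factor $1+O(\alpha+\delta)$ of what an arbitrarily long experiment can guarantee.

### D. Lower Bounds and Sample Complexity

We now compare experiments on a normalized class. Let
$$\mathcal U=[-1,1]^p,\quad \mathcal P_v=\mathcal V=[-\varepsilon,\varepsilon]^q,\quad \mathcal P_w=\{0\},\quad r(t)=s(t)\mathbf e,$$
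where $s\in\mathcal E$ and $\sup_t|s(t)|=1$. The class $\mathcal F$ consists of the stable followers that satisfy Assumption 4 with $R=4/\varepsilon$ and $\mu=1/2$, and have $\alpha\le4\varepsilon$. In particular, $\omega(r)\le4$. A delay follower belongs to $\mathcal F$ if $C$ and one of its right inverses have $|\cdot|_\infty$-norm at most $4$.

Let $\Delta_k(\rho)$ be the infimum, over $k$-batch experiments of length $\rho$ and admissible protocols, of the worst-case value of $\limsup|y(t)-y_0(t)|_\infty$. The worst case ranges over $\mathcal F$ and the noise, with $x_0(0)=\bar x$. Write $\Delta_\infty$ for sequential experiments. Zero input gives error $1$, so $\Delta_k(\rho)=1$ means that the data guarantee no improvement over doing nothing.

A *sign vector* $\sigma$ on an index set of size $b$ has entries $\pm1$ there and zero elsewhere. Write $\sigma^\dagger=\sigma^\top/b$.

**Lemma 6 (Hidden directions).**

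(a) Let at most $\rho$ vectors $u$ with $|u|_\infty\le1$ be given. If $\ln(2\rho)<\theta^2b/2$, then every index set of size $b$ carries a sign vector with $|\sigma^\dagger u|\le\theta$ for all of them.

(b) Suppose two delay followers explain the same record, and their output matrices have first rows $\beta_+c^\top$ and $\beta_-c^\top$, with $\beta_+\ne\beta_-$. Then every admissible protocol has error at least $|\beta_+-\beta_-|/(|\beta_+|+|\beta_-|)$ on one of them.

*Proof.* For (a), choose independent random signs. Hoeffding's inequality bounds the probability of failure by $2\rho e^{-\theta^2b/2}<1$. For (b), the first error components $e_\pm=\beta_\pm c^\top x-s$ satisfy $\beta_-e_+-\beta_+e_-=(\beta_+-\beta_-)s$. ∎

Hiding a direction in this way is the idea behind the lower bounds in [10], [11], [13], [14]. Part (iv) below adapts the chain constructions used in parallel optimization [21].

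**Theorem 2.** Let $1\le q\le p$, $p\ge2$, and $0<\varepsilon\le1/2$. For the class $\mathcal F$:

(i) $\Delta_\infty(\rho)\ge\varepsilon$ for every $\rho$.

(ii) $\Delta_1(\rho)\ge\min\big\{\tfrac12,\ \varepsilon\sqrt{(p-1)/(2\ln(4\rho))}\big\}$.

(iii) $\Delta_\infty(\rho)=1$ if $\ln(2\rho)<\varepsilon^2(p-q+1)/2$.

(iv) $\Delta_k(\rho)=1$ if $\ln(2\rho)<\varepsilon^2\lfloor(p-1)/(k+1)\rfloor/8$.

*Proof.* In each case we find two delay followers in $\mathcal F$ that explain one record, and apply Lemma 6(b).

(i) Both matrices $(1\pm\varepsilon)[I_q\ \ 0]$ explain the noise-free record of $[I_q\ \ 0]$.

(ii) The inputs do not depend on $C$. Put $\theta=\sqrt{2\ln(4\rho)/(p-1)}$ and choose $\sigma$ on $\{2,\dots,p\}$ by Lemma 6(a). The matrix
$$Q=I+(\sigma-\mathbf e)(\mathbf e^\top-\sigma^\dagger)$$
satisfies $Q^2=I$ and has first row $\sigma^\dagger$. Let $\beta=\min\{1/2,\varepsilon/\theta\}$, and obtain $Q^\pm$ by multiplying that row by $1\pm\beta$. Then $|Q^\pm|_\infty\le3$ and $|(Q^\pm)^{-1}|_\infty\le4$. The first $q$ rows of $Q^\pm$ thus define followers in $\mathcal F$. Since $\beta\theta\le\varepsilon$, both explain the noise-free record of the first $q$ rows of $Q$.

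(iii) Let $C_0$ have a zero first row, with its other rows selecting the last $q-1$ coordinates. Run the experiment on $C_0$ without noise. Choose $\sigma$ on the first $p-q+1$ coordinates by Lemma 6(a), with $\theta=\varepsilon$. The matrices $C_0\pm\mathbf e\sigma^\dagger$ explain the record. They have norm one and right inverses of norm one, and their first rows are opposite.

(iv) Take disjoint sets $J_1,\dots,J_{k+1}\subseteq\{2,\dots,p\}$ of size $\lfloor(p-1)/(k+1)\rfloor$, and put $\sigma_0=\mathbf e$. We construct the record batch by batch.

The inputs of batch $h$ are determined by the earlier batches. Choose $\sigma_h$ on $J_h$ such that $|\sigma_h^\dagger u|\le\varepsilon/2$ for every input in batches $1,\dots,h$. As the response to an input $u$ of batch $h$, report the first $q$ entries of $Q_hu$, where
$$Q_h=I+\sum_{j=0}^{h-1}(\sigma_{j+1}-\sigma_j)\sigma_j^\dagger.$$
After the last batch, choose $\sigma_{k+1}$ on $J_{k+1}$ with the same bound for all inputs. Put $\sigma_{k+2}=\sigma_0$ and $Q^+=Q_{k+2}$. Define $Q^-$ in the same way with $-\sigma_{k+1}$ in place of $\sigma_{k+1}$.

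The matrix $Q^+$ permutes $\sigma_0,\dots,\sigma_{k+1}$ cyclically and fixes their orthogonal complement. Its inverse has the same form with the cycle reversed. Both have norm at most $3$, and the same holds for $Q^-$.

For an input $u$ of batch $h$,
$$(Q^+-Q_h)u=\sum_{j=h}^{k+1}(\sigma_{j+1}-\sigma_j)\,\sigma_j^\dagger u.$$
Each coordinate receives at most two terms, each of size at most $\varepsilon/2$, and likewise for $Q^-$. So the first $q$ rows of $Q^\pm$ define followers in $\mathcal F$ that explain the record. Their first rows are $\pm\sigma_{k+1}^\dagger$. ∎

The next theorem supplies the corresponding upper bounds.

**Theorem 3.** There are $\varepsilon_0,c_1,c_2>0$, depending only on $S$, with $c_2\varepsilon_0<1$, such that the following hold for the class $\mathcal F$ whenever $1\le q\le p$, $p\ge2$, and $0<\varepsilon\le\varepsilon_0$.

(i) If $\rho\ge c_2p^4\ln^2(1/\varepsilon)$, then $c_1\Psi\le\Delta_1(\rho)\le c_2\Psi$, where
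$$\Psi=\min\Big\{1,\ \varepsilon\max\Big\{1,\sqrt{p/\ln\rho}\Big\}\Big\}.$$

(ii) We have $\varepsilon\le\Delta_\infty(\rho)\le c_2\varepsilon$ if
$$\rho\ge c_2\,pq\,(p-q+1)^2\ln^2(1/\varepsilon)\,\exp\!\big(c_2(p-q)\varepsilon^2\ln(1/\varepsilon)\big).$$

*Proof.* The lower bounds follow from Theorem 2(i)–(ii). Take $\delta=1$, so that $\gamma=2\kappa$ and $\tau=O(\ln(1/\varepsilon))$.

For (ii), apply Theorem 1 with $\chi=1/(72\gamma\varepsilon)$, which is at least $3$ for small $\varepsilon_0$. Then $9\chi\gamma\alpha\le1/2$, and the error is at most $8\gamma\varepsilon$. The length follows from (4), $m=(p-q)n_0+1$, and $\chi^{22/\chi^2}\le15$.

For (i), we first construct a norming set of the cube. Let $1\le h\le p$, and split the coordinates into $h$ blocks of size at most $b=\lceil p/h\rceil$. Fix $\psi$ with $|\psi|_1=1$, and draw $\sigma$ uniformly from $\{\pm1\}^p$.

On each block $J$, the sum $Z=\sum_{j\in J}\sigma_j\psi_j$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give
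$$\mathbb P\big(Z\ge|\psi_J|_2/2\big)\ge3/32>1/11.$$
By independence, $\sigma^\top\psi\ge1/(2\sqrt b)$ with probability at least $11^{-h}$.

The $\ell_1$ sphere has a $1/(4\sqrt b)$-net with at most $(9p)^p$ points. A union bound therefore yields a set of at most $2\cdot11^hp\ln(9p)$ sign vectors with $\max_\sigma\sigma^\top\psi\ge1/(4\sqrt b)$ on the whole sphere. This set is $4\sqrt b$-norming for the cube.

Let $s_1,\dots,s_{n_0}$ be an Auerbach basis of $\mathcal E$, so that its elements and coordinate functionals have norm one. The signals $\sigma s_j$ form a $4n_0\sqrt b$-norming set of $\mathcal X$. Run a trial for each of them; this experiment is preplanned.

Choose any $\hat G$ and $f$ such that $\hat G$ fits all trials within $\gamma$, $\hat Gf=r$, and $\|f\|\le4$. Such a pair exists because $G$ provides one. Then $\|G-\hat G\|\le8\gamma n_0\sqrt b$, so Lemma 1 gives error at most $32\gamma n_0\sqrt b\,\varepsilon$.

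Finally, take $h=\min\{p,\lfloor\ln\rho/(2\ln11)\rfloor\}$. For large $c_2$ we have $h\ge1$, and the length is at most $2\tau n_0p\ln(9p)\sqrt\rho\le\rho$. Together with $\Delta_1\le1$, this proves (i). ∎

**Corollary 2 (Sample complexity).** Fix $S$, $\varepsilon\le\varepsilon_0$, and an accuracy $\bar\Delta\in[c_2\varepsilon,1)$. Let $\rho_k^*$ be the least length with $\Delta_k(\rho)\le\bar\Delta$. As $p\to\infty$, uniformly in $1\le q\le p$,
$$\ln\rho_k^*=\Theta(p)\quad\text{for each fixed }k,\qquad \ln\rho_\infty^*=\Theta(p-q+\ln p).$$

*Proof.* Theorem 3 gives the upper bounds. Theorem 2(iv) and (iii) give the lower bounds of order $p$ and $p-q$, respectively. An experiment of length $\rho$ has at most $\rho$ batches, so Theorem 2(iv) also gives
$$(\rho_\infty^*+1)\big(1+8\varepsilon^{-2}\ln(2\rho_\infty^*)\big)\ge p-1.$$
This supplies the term $\ln p$. ∎

*Remark 2 (Comparison).* Synchronization can be exponentially easier than identification. Let $p=q$, and run any experiment with $\ln(2\rho)<2\varepsilon^2p$ on the delay follower $C=I$ without noise. By Lemma 6(a), some $C'=I+\sigma\sigma^\dagger/2$ in $\mathcal F$ explains the same record, although $|C'-C|_\infty=1/2$. So an analysis that bounds the error by the diameter of the model set cannot yield Corollary 1.

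## IV. Examples

The following examples are analytical.

### A. Single-channel Followers

The exponential gap does not require many inputs. Let $p=q=1$, $\mathcal U=[-1,1]$, $\mathcal P_v=\mathcal V=[-\varepsilon,\varepsilon]$, and $\mathcal P_w=\{0\}$. Let $S$ be the cyclic shift of order $L\ge2$. Let $r(t)=1$ when $L$ divides $t$, and $r(t)=0$ otherwise. Consider the followers
$$y(t)=(c*u)(t)=\sum_{j=1}^Lc_ju(t-j),$$
whose state consists of the last $L$ inputs, subject to $|c|_1\le6L^2$, $\omega(r)\le2$, and $\alpha\le2L\varepsilon$.

**Proposition 2.** Let $\varepsilon\le L^{-3/2}/72$ and $x_0(0)=\bar x$. On this class, a sequential experiment of length $O(L^3\ln^2(1/\varepsilon))$ guarantees error $8\varepsilon$. After any preplanned experiment of length $\rho$, every admissible protocol has worst-case error at least $\varepsilon\sqrt{L/(8\ln(4\rho))}$.

*Proof.* For the first claim, apply Corollary 1 with $\kappa=\delta=1$, $\mu=1-1/L$, and $R=17L^2/\varepsilon$.

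For the second, put $\theta=\sqrt{2\ln(4\rho)/L}$ and $\beta=\varepsilon/\theta\le1/(72L)$. Lemma 6(a) gives $d\in\{\pm1/L\}^L$ with $|d^\top x(t)|\le\theta$ throughout the experiment. Write $G_c,G_d$ for the circular convolutions with $c,d$. Norms in the rest of the proof are unscaled maximum norms.

Define the $L$-periodic signal $f_0$ by $f_0(-j)=Ld_j$. Choose $\xi\in[0,1/2]$ so that all unnormalized discrete Fourier coefficients of $f=f_0+\xi r$ have modulus at least $1/(5L)$. This is possible because the excluded values of $\xi$ have total length at most $2/5$.

Define $c$ by $G_cf=r$. Parseval's identity gives $|c|_1\le5L^{3/2}$. The inverse $G_c^{-1}$ is circular convolution with $f$, so its norm is at most $3L/2$. Also $\|f\|\le3/2$ and $(G_df)(0)\ge3/4$.

Since $\|\beta G_c^{-1}G_d\|\le1/4$, the Neumann series shows that both $c\pm\beta d$ belong to the class. Both explain the noise-free record of $c$, so they receive the same online input $u$.

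If both have error at most $\Delta$, then
$$\limsup|c*u-r|\le\Delta,\qquad \limsup|d*u|\le\Delta/\beta.$$
Average $c*u$ and $d*u$ over shifts by multiples of $L$. Along a subsequence, the averages converge to periodic signals $g$ and $g'$. Convolutions commute, so $G_dg=G_cg'$, and hence
$$g'=G_df+G_dG_c^{-1}(g-r).$$
At $t=0$ this gives $\Delta/\beta\ge3/4-3L\Delta/2$. Therefore $\Delta\ge\beta/2$. ∎

### B. Role of the Hypotheses

*1) Nonresonance cannot be weakened to solvability of the regulator equations.* Use the boxes and reference of Section III-D with $q=p+1$. Run any experiment with $\ln(2\rho)<\varepsilon^2p/2$ without noise on the delay follower $C_0$ below. By Lemma 6(a), there is $\sigma\in\{\pm1\}^p$ for which both $C^\pm$ explain the record:
$$C_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad C^\pm=\begin{bmatrix}\pm\sigma^\dagger\\I-\sigma\sigma^\dagger\end{bmatrix}.$$
They have the left inverses $[\pm\sigma\ \ I]$ of norm two. Their regulator equations are solvable with $\omega(r)=1$, since $C^\pm(\pm\sigma)=\mathbf e$. Yet Lemma 6(b) gives error at least one. A single extra output thus makes the required length exponential in $p$, even for sequential experiments.

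*2) Prior stability cannot be replaced by a static gain certified from short data.* Let $\mathcal U=[-1,1]^p$ and $\mathcal P_w=[-\varepsilon,\varepsilon]^p$. Run any experiment with $\ln(2\rho)<\varepsilon^2p/8$ on a delay follower without noise. By Lemma 6(a), there is $\sigma\in\{\pm1\}^p$ such that all pairs $(A,B)=(\lambda\sigma\sigma^\dagger,I)$ with $\lambda\in[-2,2]$ explain the record.

No gain $K$ stabilizes all of them, by the classical conformal mapping argument [22]. Otherwise the function
$$h(z)=z\,\sigma^\dagger(I-zK)^{-1}\sigma$$
would be analytic on the closed unit disc, with $h(0)=0$ and $h'(0)=1$. The identity
$$\det\big(I-z(K+\lambda\sigma\sigma^\dagger)\big)=\det(I-zK)\,(1-\lambda h(z))$$
shows that $h$ would omit $(-\infty,-1/2]\cup[1/2,\infty)$. The map $\phi(z)=z/(1+z^2)$ takes the open disc conformally onto the complement of these rays. Then $\phi^{-1}\circ h$ would map the closed disc into the open disc, fix the origin, and have derivative one there. This contradicts the Schwarz lemma.

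## V. Conclusions

For stable, nonresonant followers with known bounds and small worst-case polytopic noise, we have shown that a model needs to be tested only on the solution space of its regulator equations. On the box-constrained class, with the leader dynamics and noise level fixed, this reduces the logarithm of the required data length from $\Theta(p)$ to $\Theta(p-q+\ln p)$.

The separations are asymptotic, the constants are not optimized, and the bounds count samples rather than arithmetic operations. It remains open whether the factor $\ln(1/\varepsilon)$ in the exponent of Theorem 3(ii) is necessary, whether the dependence on $k$ in Theorem 2(iv) is sharp, and what the best polynomial length is for square followers.
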